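# Minimax-Stable Smoothing Filters for Graph Signal Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for graph signals use a graph filter to smooth their trajectories, and this filter inherits any error in the graph. Recent work designs it by minimizing an integral Lipschitz constant subject to a Dirichlet energy tolerance $\eta$. That constant certifies the actual error only to first order, and up to a factor that grows with the graph. Here, we ask how small the actual worst-case error can be, over graphs of all sizes, under relative perturbations of size $\varepsilon$. We first give a closed-form filter whose stability constant is exactly the optimal one, $\frac14\ln(2/\eta)$, and whose flow has the optimal constant at every time. We then prove that for small $\eta$ the minimax error is of order $\varepsilon\ln(1/\eta)+\ln(1+\varepsilon^2/\eta)$. We find its sharp asymptotics on both sides of $\varepsilon=\sqrt\eta$, a threshold beyond which no admissible filter is stable. Finally, we characterize the optimal analytic filters and show that the least order of an optimal polynomial filter is $\Theta\big(1/\sqrt{\eta\ln(1/\eta)}\big)$.

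## I. Introduction

Many signals of interest, from brain activity to traffic, are supported on the nodes of a network. Continuous-time generative models can exploit this structure by adding a prescribed graph filter to a learned drift [4], [5]. The filter pulls trajectories toward signals that vary slowly across edges. Since the network is usually estimated from data, the filter also passes estimation errors on to the generated samples.

**Stability by design.** Schmidt and Gonzalo Mateos [1], building on [2], [3], bounded this effect in Wasserstein distance and turned the bound into a design rule. Among filters whose flow brings the Dirichlet energy of unit signals below $\eta$, they minimize the integral Lipschitz constant. The optimal value is $a/2$, where $a=\frac12\ln(2/\eta)$. They attain it with a polynomial of order about $(2/\eta)\ln\ln(2/\eta)$.

**Certificates and actual errors.** The minimized constant is one factor in a bound of Gama, Bruna and Ribeiro [6]. That bound also contains a factor of order $\sqrt N$ on $N$-node graphs, and an unspecified $\mathcal O(\varepsilon^2)$ remainder. The optimum of [1] therefore leaves a basic question open: *how much error must a filter incur in exchange for a given amount of smoothing, and which filters incur no more?*

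**Innovations in context.** Size-independent bounds for particular filter classes are known under absolute perturbations [7], [8]. In operator theory, the link between perturbations of matrix functions and Schur multipliers goes back to Daleckii–Krein and Birman–Solomyak; see [9], [11]. Closest to our setting, Aleksandrov and Peller [10] use weighted divided differences to describe the functions that are Lipschitz under relatively bounded perturbations. These works bound or classify given functions. We use their viewpoint to optimize over functions, with three results:

1. The factor $\sqrt N$ can be removed at no cost. An explicit filter has actual stability constant exactly $a/2$ (Theorem 1), whereas no member of the explicit family in [1] does.
2. The remainder cannot be removed. It dominates once $\varepsilon\gg a\eta$, and it destroys stability once $\varepsilon\gg\sqrt\eta$, whatever the filter (Theorem 2).
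3. Polynomials attain $a/2$ at order $\Theta(1/\sqrt{a\eta})$ and not before (Theorem 3). This also determines the least optimal order for the program in [1], up to a constant factor.

**Paper outline.** Section II gives background and states the problem. Section III develops upper and lower bounds for the worst-case error, and Section IV applies them to filter design. Section V evaluates the formulas, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Graphs and Relative Perturbations

Graphs are finite and undirected, with nonnegative weights and no self-loops or isolated nodes. The normalized Laplacian $L$ has spectrum in $[0,2]$, so a continuous response $h:[0,2]\to\mathbb R$ defines a filter $h(L)$. Matrix norms are spectral norms.

We will build graphs as follows. Let $A$ be symmetric and entrywise nonnegative, with zero diagonal and $A\psi=\psi$ for a positive vector $\psi$. Then $I-A$ is the normalized Laplacian of the graph with weights $\psi_iA_{ij}\psi_j$.

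For $\varepsilon\in(0,1]$, two normalized Laplacians on the same nodes form an *$\varepsilon$-pair* if
$$\tilde L=L+\tfrac12(EL+LE),\qquad E=E^\top,\quad\|E\|\le\varepsilon. \tag{1}$$
Node labels are fixed throughout; the aligning permutation used in [1], [6] is absorbed into $\tilde L$.

### B. Stabilizing Filter Design

Fix $\eta\in(0,2)$ and let $a=\frac12\ln(2/\eta)$. The admissible class $\mathcal H_\eta$ consists of the continuous responses with $h(0)=0$ and
$$h(\lambda)\le\min\Big\{0,\tfrac12\ln\frac\eta\lambda\Big\},\qquad\lambda\in(0,2]. \tag{2}$$
These are the constraints of [1]. They make the reference flow $e^{th(L)}$ nonexpansive, and they bound by $\eta$ the Dirichlet energy of a unit signal at $t=1$. In the proof of the Wasserstein bound [1, Thm. 1], an admissible filter contributes $\|h(\tilde L)-h(L)\|$, multiplied by a Grönwall factor and a moment of the nominal trajectory.

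Write $h[\lambda,\mu]=(h(\lambda)-h(\mu))/(\lambda-\mu)$, with the derivative on the diagonal, and set
$$k_h(\lambda,\mu)=\frac{\lambda+\mu}2\,h[\lambda,\mu],\qquad C_{\rm IL}(h)=\sup|k_h|.$$
The bound from [6] used in [1] reads
$$\|h(\tilde L)-h(L)\|\le C_{\rm IL}(h)(1+\delta\sqrt N)\,\varepsilon+\mathcal O(\varepsilon^2),\qquad\delta\le8. \tag{3}$$
Let $C_K^\star$ be the infimum of $C_{\rm IL}$ over admissible polynomials of degree at most $K$. It is shown in [1] that $C_K^\star\ge a/2$, and that equality is attained by
$$h_{K,b}(\lambda)=-b\big[1-(1-\lambda/2)^K\big] \tag{4}$$
with $b=a$ once $K\ge K_0=\max\{2,\,1+\lceil-\ln(2a)/\ln(1-\eta/2)\rceil\}$.

### C. Schur Multipliers

The Schur norm $\|k\|_{\rm S}$ of a real kernel is the supremum of $\|[k(x_i,y_j)T_{ij}]\|$ over finite sets of points and real matrices with $\|T\|\le1$. We use the factorization theorem of Grothendieck and Haagerup [13, Ch. 5]; see [14] for real scalars. It states that $\|k\|_{\rm S}\le1$ if and only if, on every finite set of points, $k(x,y)=\langle\xi_x,\zeta_y\rangle$ for Hilbert space vectors of norm at most one.

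### D. Problem Formulation

The *worst-case error* and the *stability constant* of a response are
$$\omega_h(\varepsilon)=\sup\|h(\tilde L)-h(L)\|,\qquad\Gamma(h)=\limsup_{\varepsilon\to0}\frac{\omega_h(\varepsilon)}\varepsilon,$$
where the supremum runs over all $\varepsilon$-pairs of all sizes. Our goal is to minimize $\Gamma$ over $\mathcal H_\eta$ and to determine the minimax error
$$M_\eta(\varepsilon)=\inf_{h\in\mathcal H_\eta}\omega_h(\varepsilon).$$
We also study $\Gamma_K^\star$, the infimum of $\Gamma$ over admissible polynomials of degree at most $K$.

## III. Stability Properties

We first identify the stability constant. The upper bound below is a standard multiplier argument, as in [10]. The lower bound shows that the extremal directions are realized by graphs.

**Proposition 1.** *If $h$ is analytic on $[0,2]$, then $\Gamma(h)=\|k_h\|_{\rm S}\ge C_{\rm IL}(h)$.*

*Proof.* See Appendix A.

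Our lower bounds at finite $\varepsilon$ all come from one family of six-node graphs. The perturbation couples a low frequency $\mu$ with a high frequency $\nu$ and moves them to $\mu-d$ and $\nu+d$.

**Lemma 1.** *Let $0<\mu\le1\le\nu<2$ and $d>0$, and put $\beta=\sqrt{d(\nu-\mu+d)}$. Suppose that $\beta^2\le\mu(2-\nu)$ and $2\beta\le\varepsilon(\mu+\nu)$. Define $\theta\in(0,\pi/4]$ by $\sin^2\theta=d/(\nu-\mu+2d)$. Then every response satisfies*
$$\omega_h(\varepsilon)\ge\left\|\begin{bmatrix}(h(\mu-d)-h(\mu))\cos\theta&(h(\mu-d)-h(\nu))\sin\theta\\(h(\mu)-h(\nu+d))\sin\theta&(h(\nu+d)-h(\nu))\cos\theta\end{bmatrix}\right\|. \tag{5}$$
*In particular, for every continuous $h$,*
$$\Gamma(h)\ge\tfrac12|h(2)-h(0)|, \tag{6}$$
$$\omega_h(\varepsilon)\ge\min\{|h(\varepsilon^2/4)-h(0)|,\ |h(1)-h(0)|\}, \tag{7}$$
$$|h(\mu)-h(\mu')|\le\sqrt2\,\omega_h(\varepsilon)\quad\text{if }\mu,\mu'\in[0,1],\ |\mu-\mu'|\le\varepsilon^2/4. \tag{8}$$

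*Proof.* See Appendix B.

The pair behind (7) moves the eigenvalue $\varepsilon^2/4$ to zero. Thus an arbitrarily small relative perturbation can disconnect a suitable graph.

Our upper bounds rest on a family of second-order rational filters. For $c\ge2$ and $x\in[0,1]$, let
$$q_c(x)=(1-x)^2+cx,\qquad f_c(x)=\frac{cx}{q_c(x)},\qquad F_c(\lambda)=f_c(\lambda/2).$$
Each $F_c$ rises from $F_c(0)=0$ to $F_c(2)=1$, and it is steep near zero when $c$ is large. For $p,r\ge0$, define
$$\Lambda(p,r)=\left\|\begin{bmatrix}r&p\\p&0\end{bmatrix}\right\|=\frac r2+\sqrt{\frac{r^2}4+p^2}.$$

**Lemma 2.** *For every $c\ge2$,*
$$\omega_{F_c}(\varepsilon)\le\min\Big\{1,\ \ \frac\varepsilon2+\frac{c\varepsilon^2}2,\ \ (1+3\varepsilon)\,\Lambda\Big(\frac\varepsilon2,\frac{c\varepsilon^2}4\Big)\Big\}.$$

*Proof.* See Appendix C.

Hence $F_c$ attains equality in (6), however steep it is. So does every positive mixture of these filters over a bounded range of $c$.

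## IV. Minimax Stabilizing Filters

### A. An Optimal Filter in Closed Form

Mixing the filters $F_c$ uniformly in $\ln c$ gives
$$h_\eta(\lambda)=-\int_2^{4/\eta}F_c(\lambda)\frac{dc}{2c}=-\frac12\ln\frac{(2-\lambda)^2+8\lambda/\eta}{4+\lambda^2}. \tag{9}$$
Averaging resolvent estimates in this way is a standard device for operator monotone functions [12, Chs. V and X].

**Theorem 1.** *For every $\eta\in(0,2)$, the response $h_\eta$ is admissible. For all $\varepsilon,t\in(0,1]$,*
$$\omega_{h_\eta}(\varepsilon)\le\frac a2\,\varepsilon+\frac12\ln\Big(1+\frac{6\varepsilon^2}\eta\Big),\qquad\omega_{e^{th_\eta}}(\varepsilon)\le\frac{1-e^{-at}}2\,\varepsilon+\frac{t\varepsilon^2}\eta. \tag{10}$$
*Both first-order constants are optimal:*
$$\min_{h\in\mathcal H_\eta}\Gamma(h)=\Gamma(h_\eta)=\frac a2,\qquad\min_{h\in\mathcal H_\eta}\Gamma(e^{th})=\Gamma(e^{th_\eta})=\frac{1-e^{-at}}2.$$

*Proof.* See Appendix D.

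A single filter is therefore optimal for the drift and for the reference flow at all times. The first bound in (10) can replace (3) in the Wasserstein estimate of [1], with no dependence on $N$ and no unspecified remainder in the filter term.

### B. The Minimax Error

A single rational filter can also meet the constraints.

**Lemma 3.** *There are numbers $c_\eta\in[2,1/(a\eta)]$ such that $-aF_c\in\mathcal H_\eta$ for all $c\ge c_\eta$, and $c_\eta\le(1+o(1))/(ea\eta)$ as $\eta\to0$.*

*Proof.* See Appendix E.

The filter $-aF_{c_\eta}$ has $\Gamma=a/2$ as well, and applying it takes one linear solve. Together with $h_\eta$, it determines the minimax error.

**Theorem 2.**

*(i) If $\eta\to0$ and $\varepsilon^2/\eta\to0$, then*
$$M_\eta(\varepsilon)=(1+o(1))\left[\frac{\varepsilon^2}{8e\eta}+\sqrt{\Big(\frac{\varepsilon^2}{8e\eta}\Big)^2+\Big(\frac{a\varepsilon}2\Big)^2}\,\right], \tag{11}$$
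*and $-aF_{c_\eta}$ is asymptotically optimal.*

*(ii) If $\sqrt\eta\le\varepsilon\le1$, then*
$$\tfrac12\ln(\varepsilon^2/\eta)-0.7\le M_\eta(\varepsilon)\le\omega_{h_\eta}(\varepsilon)\le\tfrac12\ln(\varepsilon^2/\eta)+1.1.$$

*(iii) There is $\eta_0>0$ such that, for $\eta\le\eta_0$ and all $\varepsilon\in(0,1]$, both $M_\eta(\varepsilon)$ and $\omega_{h_\eta}(\varepsilon)$ lie within absolute constant factors of $a\varepsilon+\ln(1+\varepsilon^2/\eta)$.*

*Proof.* See Appendix F.

As $\eta\to0$ there are three regimes. First-order analysis describes only the first.

| Perturbation size | $M_\eta(\varepsilon)$ to leading order |
|---|---|
| $\varepsilon\ll a\eta$ | $a\varepsilon/2$ |
| $a\eta\ll\varepsilon\ll\sqrt\eta$ | $\varepsilon^2/(4e\eta)$ |
| $\varepsilon\gg\sqrt\eta$ | $\frac12\ln(\varepsilon^2/\eta)$ |

The threshold $\sqrt\eta$ also governs the signals produced by the reference dynamics. Applying (7) to $e^h$ and using (10) gives
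$$1-\frac{2\sqrt\eta}\varepsilon\le\inf_{h\in\mathcal H_\eta}\omega_{e^h}(\varepsilon)\le\frac\varepsilon2+\frac{\varepsilon^2}\eta.$$
The best worst-case output error thus tends to zero when $\varepsilon\ll\sqrt\eta$. When $\varepsilon\gg\sqrt\eta$ it tends to one, the largest value possible.

### C. Optimal Polynomial Filters

Polynomial filters can be applied by local exchanges between nodes, so we next ask whether they attain $\Gamma=a/2$ exactly. By (2) and (6), this requires $h(2)=-a$ and equality in (6). The equality case has the following description.

**Proposition 2.** *Let $h(\lambda)=-bf(\lambda/2)$, where $b>0$ and $f$ is analytic on $[0,1]$ with $f(0)=0$ and $f(1)=1$. Then $\Gamma(h)=b/2$ if and only if $f<1$ on $(0,1)$ and the function*
$$w(x)=\frac{(1-x)^2f(x)}{x(1-f(x))}-2$$
*is either identically zero, or positive on $(0,1)$ with*
$$\|m_w\|_{\rm S}\le1,\qquad m_w(x,y)=\sqrt{\frac{xy}{w(x)w(y)}}\;w[x,y],\quad x,y\in(0,1). \tag{12}$$
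*With $\partial=x\,\frac d{dx}$, a positive $w$ satisfies (12) whenever $|\partial w|$ and $|\partial^2w|$ are at most $\frac14\inf w$.*

*Proof.* See Appendix G.

The filters $F_c$ correspond to the constants $w=c-2$. The family (4) fails the test. For $K=2$ one has $w=-x<0$. For $K\ge3$ one has $w(x)\to\infty$ as $x\to1$, so $m_w(x,\frac12)$ cannot be bounded. Hence $\Gamma(h_{K,b})>b/2$ for every $K\ge2$.

At finite $\varepsilon$ the loss is unbounded. For $\varepsilon=\sqrt\eta\to0$ and $K\ge K_0$, inequality (7) gives $\omega_{h_{K,a}}(\varepsilon)\ge(1-o(1))a$, whereas $\omega_{h_\eta}(\varepsilon)\le1.1$.

Other polynomials pass the test, and for small $\eta$ they have much lower order.

**Theorem 3.** *Let $\eta\le2/e$. For $K\ge40$,*
$$\max\Big\{\frac a2,\frac1{2e\eta K^2}\Big\}\le C_K^\star\le\Gamma_K^\star\le\max\Big\{\frac a2,\frac{50}{\eta K^2}\Big\}.$$
*The first two inequalities hold for all $K\ge1$, and an explicit polynomial has $\Gamma$ equal to the right-hand side. Consequently, for either criterion, the least order $K_{\min}$ at which $a/2$ is attained satisfies*
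$$\frac1{\sqrt{ea\eta}}\le K_{\min}\le\max\Big\{40,\Big\lceil\frac{10}{\sqrt{a\eta}}\Big\rceil\Big\}.$$

*Proof.* See Appendix H.

## V. Numerical Illustration

The table evaluates the formulas above; no models were trained. The first two tolerances are those used in [1]. The heat filter is $-\kappa\lambda$ with the least admissible rate $\kappa=1/(2e\eta)$, so its stability constant is $2\kappa$.

| $\eta$ | Heat $\Gamma$ | Optimal $\Gamma$ | Necessary order | Sufficient order | $K_0$ (for $C_{\rm IL}$ only) |
|---|---|---|---|---|---|
| $0.1$ | 3.68 | 0.749 | 2 | 40 | 23 |
| $0.04$ | 9.20 | 0.978 | 3 | 40 | 69 |
| $0.001$ | 368 | 1.900 | 10 | 163 | 4057 |

For $\eta=0.1$ and $N=360$, as in the fMRI study of [1], the bound (3) with $\delta=8$ certifies a constant of about $114$ at best. This is weaker than the elementary constant $3.68$ for heat diffusion. Theorem 1 certifies $0.749$.

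## VI. Conclusion

The value $a/2$ found in [1] is the true first-order price of smoothing, uniformly over graph sizes, although other filters are needed to achieve it. Larger perturbations carry a second price, set by $\varepsilon^2/\eta$, which no design avoids.

Two constants remain undetermined: the leading constant of $K_{\min}$, and that of $M_\eta(\varepsilon)$ when $\varepsilon$ is comparable to $\sqrt\eta$. Our lower bounds are also worst-case statements, and those at finite $\varepsilon$ use weighted graphs with uneven degrees. Restricted graph families or random perturbations may allow smaller errors.

## Appendix A: Proof of Proposition 1

For an $\varepsilon$-pair, the difference $D=\tilde L-L$ satisfies $\|D\|\le2\varepsilon$ and
$$D=\tfrac12(EL+\tilde LE)-\tfrac12DE. \tag{13}$$
If $\tilde v_i$ and $v_j$ are eigenvectors of $\tilde L$ and $L$, then
$$\tilde v_i^\top(h(\tilde L)-h(L))v_j=h[\tilde\lambda_i,\lambda_j]\,\tilde v_i^\top Dv_j.$$
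Inserting (13) gives $\omega_h(\varepsilon)\le\|k_h\|_{\rm S}\,\varepsilon+\|h[\cdot,\cdot]\|_{\rm S}\,\varepsilon^2$. The last norm is finite, because Cauchy's formula writes $h[\lambda,\mu]$ as an integral of the bounded rank-one kernels $(z-\lambda)^{-1}(z-\mu)^{-1}$. So $\Gamma(h)\le\|k_h\|_{\rm S}$.

Conversely, fix $\lambda_1,\dots,\lambda_{2m}\in(0,2)$ and an $m\times m$ matrix with $\|T\|\le1$. Split $N=8m$ nodes into $2m$ groups of four, and join nodes in different groups with weight $\tau$. Within group $i$, give the edges $\{1,2\}$ and $\{3,4\}$ weight $p_i$ and the other four edges weight $r_i$, where
$$p_i+2r_i=1-(N-4)\tau,\qquad p_i-2r_i=1-\lambda_i.$$
For small $\tau>0$ all weights are positive, and all degrees equal one. The vector $v_i=\frac12(1,1,-1,-1)^\top$ supported on group $i$ satisfies $Lv_i=\lambda_iv_i$. Take
$$E=\varepsilon\sum_{i,j=1}^mT_{ij}\big(v_iv_{m+j}^\top+v_{m+j}v_i^\top\big).$$
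Then $\|E\|\le\varepsilon$, and $\tilde L-L$ has zero diagonal and zero row sums. So $(L,\tilde L)$ is an $\varepsilon$-pair for small $\varepsilon$.

By the Daleckii–Krein formula [12, Ch. V], the derivative of $h$ at $L$ acts in an eigenbasis by entrywise multiplication with the divided differences. Hence the derivative of $h(\tilde L)$ at $\varepsilon=0$ has the block $[k_h(\lambda_i,\lambda_{m+j})T_{ij}]$. Taking suprema, and using continuity of $k_h$ at the endpoints, gives $\Gamma(h)\ge\|k_h\|_{\rm S}\ge\sup|k_h|$. ∎

## Appendix B: Proof of Lemma 1

Define a symmetric $6\times6$ matrix by
$$A_{12}=A_{34}=1-\mu,\qquad A_{56}=\nu-1,\qquad A_{ij}=\sqrt{\mu(2-\nu)/8}\quad(i\le4<j),$$
with all remaining entries zero. It fixes $\psi=(1,1,1,1,s,s)^\top$, where $s=\sqrt{2\mu/(2-\nu)}$. So $L=I-A$ is a normalized Laplacian. The unit vectors
$$v_1=\tfrac12(1,1,-1,-1,0,0)^\top,\qquad v_2=\tfrac1{\sqrt2}(0,0,0,0,1,-1)^\top$$
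are orthogonal to $\psi$ and satisfy $Lv_1=\mu v_1$ and $Lv_2=\nu v_2$.

Let $B=v_1v_2^\top+v_2v_1^\top$ and $E=-2\beta B/(\mu+\nu)$. Then $\|E\|\le\varepsilon$, and (1) gives $\tilde L=I-(A+\beta B)$. The matrix $A+\beta B$ fixes $\psi$. It differs from $A$ only between nodes $i\le4$ and $j>4$, by $\pm\beta/\sqrt8$, so it is nonnegative. Thus $(L,\tilde L)$ is an $\varepsilon$-pair.

The vectors $\tilde v_1=v_1\cos\theta+v_2\sin\theta$ and $\tilde v_2=-v_1\sin\theta+v_2\cos\theta$ are eigenvectors of $\tilde L$, with eigenvalues $\mu-d$ and $\nu+d$. The matrix in (5) is $[\tilde v_i^\top(h(\tilde L)-h(L))v_j]$, which proves (5).

For (6), fix $\mu<1<\nu$, choose $d$ so that $2\beta=\varepsilon(\mu+\nu)$, and let $\varepsilon\to0$. Then $\sin\theta\sim\beta/(\nu-\mu)$, and the upper right entry gives $\Gamma(h)\ge|k_h(\mu,\nu)|$. Now let $\mu\to0$ and $\nu\to2$.

If $\nu=1$ and $d\le\min\{\mu,\varepsilon^2/4\}$, then $\beta^2\le d$ and both hypotheses hold. The upper left entry gives (8). For $\mu=d=\varepsilon^2/4$, the norm of the first row gives (7). ∎

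## Appendix C: Proof of Lemma 2

The bound by one holds because $0\le f_c\le1$. For the other two, put $\phi_c(x)=(1-x^2)/q_c(x)$. Then
$$1-f_c^2-\phi_c^2=\frac{2(c-2)x(1-x)^2}{q_c^2}\ge0,\qquad q_c\ge1+x^2. \tag{14}$$
Let $X=L/2$, $R=q_c(X)^{-1}$, $F=f_c(X)$ and $\Phi=\phi_c(X)$, and use tildes for the perturbed graph. By (14), the block columns $[\Phi;F]$ and $[R;XR]$ have norm at most one, as do their perturbed versions.

Here let $D=\tilde X-X$, so $\|D\|\le\varepsilon$. Since $\tilde Xq_c(X)-q_c(\tilde X)X=D-\tilde XDX$, we have
$$\tilde F-F=c\tilde R(D-\tilde XDX)R.$$
Substituting $D=\frac12(EX+\tilde XE)-\frac12DE$, as in (13), gives the exact identity
$$\tilde F-F=\tfrac12\big(\tilde\Phi EF+\tilde FE\Phi\big)-\tfrac c2\big(\tilde R\,DE\,R-\tilde R\tilde X\,DE\,XR\big). \tag{15}$$
By the column bounds, the two parenthesized terms have norms at most $\|E\|\le\varepsilon$ and $\|DE\|\le\varepsilon^2$. This proves the second bound.

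For the third, use $2DE=EXE+\tilde XE^2-DE^2$ to write the second term of (15) as
$$-\tfrac c4\tilde REXER-\tfrac14\tilde FE^2R+\tfrac c4\tilde RDE^2R+\tfrac1{2c}\tilde FDEF.$$
The last three summands have total norm at most $\varepsilon^2/2+c\varepsilon^3/4$. Since $R-\Phi=XF/c$, replacing $\tilde R,R$ by $\tilde\Phi,\Phi$ in the first summand costs at most $\varepsilon^2/2$. Up to an error $\varepsilon^2+c\varepsilon^3/4$, the matrix $\tilde F-F$ therefore equals
$$\begin{bmatrix}\tilde\Phi&\tilde F\end{bmatrix}\begin{bmatrix}-\frac c4EXE&\frac12E\\\frac12E&0\end{bmatrix}\begin{bmatrix}\Phi\\F\end{bmatrix}.$$
Its norm is at most $\Lambda=\Lambda(\varepsilon/2,c\varepsilon^2/4)$. Since $\Lambda\ge\max\{\varepsilon/2,c\varepsilon^2/4\}$, the error is at most $3\varepsilon\Lambda$. ∎

## Appendix D: Proof of Theorem 1

The two expressions in (9) agree because $\frac d{dc}\ln q_c=f_c/c$. The first shows that $h_\eta\le0=h_\eta(0)$. The second gives $\lambda e^{2h_\eta(\lambda)}\le\eta(4+\lambda^2)/8\le\eta$. So $h_\eta$ is admissible.

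Lemma 2 and the triangle inequality give
$$\omega_{h_\eta}(\varepsilon)\le\int_2^{4/\eta}\min\Big\{1,\frac\varepsilon2+\frac{c\varepsilon^2}2\Big\}\frac{dc}{2c}\le\frac a2\varepsilon+\frac12\int_0^{y}\min\{1,s\}\frac{ds}s, \tag{16}$$
where $y=2\varepsilon^2/\eta$. The last integral equals $y$ for $y\le1$ and $1+\ln y$ otherwise. In both cases it is at most $\ln(1+ey)$. This proves the first bound in (10).

For the flow, put $\alpha=t/2$, $c_1=4/\eta$ and $u=q_2(x)/q_{c_1}(x)$ with $x=\lambda/2$, so that $e^{th_\eta}=u^\alpha$. The formula $u^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac u{u+s}s^{\alpha-1}ds$ yields
$$1-u^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{1-u}{u+s}\,\frac{s^\alpha}{1+s}\,ds.$$
Let $c(s)=(2+sc_1)/(1+s)\in[2,c_1]$. As $q_c$ is affine in $c$,
$$\frac{1-u}{u+s}=\frac{c_1-2}{(1+s)\,c(s)}\,f_{c(s)}(x).$$
Hence $1-e^{th_\eta}=\int F_c\,d\sigma_t(c)$ for a finite positive measure $\sigma_t$ on $[2,c_1]$. Evaluating at $x=1$ shows that its mass is $1-e^{-at}$. Differentiating at $x=0$ gives $\int c\,d\sigma_t=\alpha(c_1-2)\le2t/\eta$. Lemma 2 now gives the second bound in (10).

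Every admissible $h$ has $h(0)=0$ and $h(2)\le-a$. Applying (6) to $h$ and to $e^{th}$ gives the matching lower bounds. ∎

## Appendix E: Proof of Lemma 3

Constraint (2) needs checking only for $\eta<\lambda<2$. Write $\lambda/2=x=e^{-s}$ and $u=2a-s$, so that $s,u>0$. The constraint on $-aF_c$ is $1-f_c(x)\le s/(2a)$, that is, $c\ge u(1-x)^2/(sx)$. Since $e^s=(2/\eta)e^{-u}$, this reads
$$a\eta c\ge(s+u)\,ue^{-u}\,\frac{(1-e^{-s})^2}s.$$
The right side is at most $ue^{-u}+u^2e^{-u}\min\{1,1/s\}\le1/e+4/e^2<1$. As $a\to\infty$, either $u\ge a$ or $s\ge a$, so it is at most $1/e+o(1)$ uniformly in $s$. Finally, $a\eta=2ae^{-2a}\le1/e$, so $1/(a\eta)>2$. Take $c_\eta$ to be the least feasible $c\ge2$. ∎

## Appendix F: Proof of Theorem 2

**Part (i).** The bracket in (11) is $\Lambda_0=\Lambda(a\varepsilon/2,\varepsilon^2/(4e\eta))$, which tends to zero. Lemma 3 and the third bound in Lemma 2 show that $-aF_{c_\eta}$ has error at most $(1+o(1))\Lambda_0$.

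For the lower bound it suffices to consider $h\in\mathcal H_\eta$ with $\omega=\omega_h(\varepsilon)\le2\Lambda_0$. Fix $\rho\in(0,\frac12)$. The $o(1)$ terms below may depend on $\rho$, but they are uniform in $h$. Put
$$d=(1-\rho)\varepsilon^2/2,\qquad\mu_j=2d/\rho+jd,\qquad I_\rho=[2-2\rho,2-\rho].$$
Lemma 1 applies to all $\mu\in[\mu_0,1]$ and $\nu\in I_\rho$, because
$$\beta^2\le d\nu\le\mu\rho\le\mu(2-\nu),\qquad\frac{4\beta^2}{(\mu+\nu)^2}\le\frac{4d}\nu\le\varepsilon^2.$$
For these parameters $\sin\theta\ge\sqrt{d/2}$.

*Choice of $\mu$.* Applying (8) at most $\lceil4/\rho\rceil$ times gives $h(\mu_0)=o(1)$. By (2), $h\le-\frac12$ on $[e\eta,2]$. So the first index $J$ with $h(\mu_J)\le-\frac12$ satisfies $1\le J\le e\eta/d+1$. By telescoping, some $\mu=\mu_j$ with $1\le j\le J$ has
$$h(\mu-d)-h(\mu)\ge\frac{1/2-o(1)}J\ge(1-\rho-o(1))\frac{\varepsilon^2}{4e\eta}. \tag{17}$$
Here $h(\mu-d)>-\frac12$, and then $h(\mu)\ge-1$ by two applications of (8). Also $\mu\to0$, so $\cos\theta\to1$ uniformly for $\nu\in I_\rho$.

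*Choice of $\nu$.* The upper right entry of (5) shows that $h$ varies by at most $2\omega\sqrt{2/d}$ on $I_\rho$. Telescoping over $\lfloor\rho/d\rfloor$ steps gives some $\nu\in I_\rho$ with
$$h(\nu+d)-h(\nu)\ge-\frac{2\omega\sqrt{2/d}}{\lfloor\rho/d\rfloor}=-o(\Lambda_0). \tag{18}$$

Since $h\le1-a$ on $[1,2]$, both off-diagonal entries in (5) are at least
$$(a-2)\sqrt{d/2}\ge(1-\rho-o(1))\,a\varepsilon/2. \tag{19}$$
Evaluate the quadratic form of the matrix in (5) at the nonnegative unit leading eigenvector of the matrix defining $\Lambda_0$. By (17)–(19), $\omega\ge(1-\rho-o(1))\Lambda_0$. Letting $\rho\to0$ proves (11).

**Part (ii).** By (2) and (7), $M_\eta(\varepsilon)\ge\frac12\ln(\varepsilon^2/\eta)-\ln2$. Splitting the first integral in (16) at $c=2/\varepsilon^2$ gives
$$\omega_{h_\eta}(\varepsilon)\le\tfrac12\big[\varepsilon\ln(1/\varepsilon)+1+\ln(2\varepsilon^2/\eta)\big]\le\tfrac12\ln(\varepsilon^2/\eta)+1.1.$$

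**Part (iii).** The upper bound follows from (10). By (i), there is $\eta_0\in(0,1)$ such that $M_\eta(\varepsilon)\ge\Lambda_0/2$ whenever $\eta\le\eta_0$ and $\varepsilon^2/\eta\le\eta_0$. This gives the lower bound in that range.

For larger $\varepsilon$, monotonicity gives $M_\eta(\varepsilon)\ge\eta_0/(8e)$. Together with (ii), this bounds $M_\eta(\varepsilon)$ below by a constant multiple of $1+\ln(1+\varepsilon^2/\eta)$. It remains to note that
$$2a\varepsilon=\varepsilon\ln(\varepsilon^2/\eta)+\varepsilon\ln(2/\varepsilon^2)\le\ln(1+\varepsilon^2/\eta)+2.\qquad∎$$

## Appendix G: Proof of Proposition 2

Let $k(x,y)=(x+y)f[x,y]$. By Proposition 1, $\Gamma(h)=\frac b2\|k\|_{\rm S}$. Since $k(0,1)=1$, we must decide when $\|k\|_{\rm S}\le1$. Set $g=1-f$ and
$$\phi(x)=k(x,1)=\frac{1+x}{1-x}\,g(x),\qquad\sigma=1-f^2-\phi^2,$$
$$r(x,y)=k(x,y)-f(x)\phi(y)-\phi(x)f(y).$$
We use the identities
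$$f(x)-f(y)=f(x)g(y)-g(x)f(y),\qquad\frac{x+y}{x-y}-\frac{1+y}{1-y}=\frac{2y(1-x)}{(x-y)(1-y)}.$$
At points of $(0,1)$ where $g\ne0$, they and the definition of $w$ give
$$\sigma(x)=\frac{2x\,g(x)^2}{(1-x)^2}\,w(x),\qquad r(x,y)=\frac{2xy\,g(x)g(y)}{(1-x)(1-y)}\,w[x,y]. \tag{20}$$
Where $g$ and $w$ are positive, $r(x,y)=\sqrt{\sigma(x)\sigma(y)}\,m_w(x,y)$.

**Sufficiency.** On a finite subset of $(0,1)$, factor $m_w(x,y)=\langle\xi_x,\zeta_y\rangle$ with vectors of norm at most one. Then $k(x,y)$ is the inner product of
$$\big(f(x),\phi(x),\sqrt{\sigma(x)}\,\xi_x\big)\quad\text{and}\quad\big(\phi(y),f(y),\sqrt{\sigma(y)}\,\zeta_y\big),$$
and these also have norm at most one. If $w\equiv0$, omit the third components. Continuity of $k$ extends the Schur bound to the endpoints.

**Necessity.** On a finite set containing $0$ and $1$, factor $k(x,y)=\langle\xi_x,\zeta_y\rangle$ with vectors of norm at most one. From $k(0,1)=k(1,0)=1$ and $k(0,0)=0$, the vectors $e_1=\xi_0=\zeta_1$ and $e_2=\xi_1=\zeta_0$ are orthonormal. Since $k(x,0)=f(x)$, $k(x,1)=\phi(x)$ and $k$ is symmetric,
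$$\xi_x=\phi(x)e_1+f(x)e_2+\xi_x',\qquad\zeta_y=f(y)e_1+\phi(y)e_2+\zeta_y',$$
with primed vectors orthogonal to $e_1$ and $e_2$. Hence
$$r(x,y)=\langle\xi'_x,\zeta'_y\rangle,\qquad\|\xi_x'\|^2\le\sigma(x),\qquad\|\zeta_y'\|^2\le\sigma(y). \tag{21}$$
In particular, $\sigma\ge0$ and $f\le1$.

Suppose $f(y)=1$ for some $y\in(0,1)$. Then $\sigma(y)=0$, so $r(\cdot,y)=0$. Direct computation gives $r(x,y)=2x(1-y)g(x)/((y-x)(1-x))$, which is nonzero for small $x>0$. So $f<1$ on $(0,1)$, and $w\ge0$ by (20).

If $w(y)=0$ at some interior point, then (20) and (21) force $w[\cdot,y]=0$, so $w\equiv0$. Otherwise, dividing (21) by $\sqrt{\sigma(x)\sigma(y)}$ proves (12).

**The derivative criterion.** Suppose $|\partial w|,|\partial^2w|\le B$. Put $x=e^s$, $y=e^t$ and $\hat w(s)=w(e^s)$. Then
$$\sqrt{xy}\,w[x,y]=\kappa_s(t):=\hat w[s,t]\,\chi(s-t),\qquad\chi(\tau)=\frac{\tau/2}{\sinh(\tau/2)}.$$
We have $|\hat w[s,t]|\le B$ and $|\frac d{dt}\hat w[s,t]|\le B/2$. Also $|\chi'|\le\chi/2$ and $\int_{\mathbb R}\chi^2=2\pi^2/3$. In the Sobolev space $H^1(-\infty,0)$, it follows that
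$$\|\kappa_s\|^2=\int_{-\infty}^0(\kappa_s^2+\kappa_s'^2)\le\frac{4\pi^2}3B^2\le(4B)^2.$$
Evaluation at a point is a functional of norm at most one on this space, because $v(t)^2=\int_{-\infty}^t2vv'\le\|v\|^2$. So $\kappa_s(t)$ is an inner product of vectors with norms at most $4B$ and $1$. This gives $\|m_w\|_{\rm S}\le4B/\inf w$. ∎

## Appendix H: Proof of Theorem 3

**Lower bounds.** Let $h$ be an admissible polynomial of degree at most $K$, and let $C=C_{\rm IL}(h)$. Since $k_h(\lambda,0)=h(\lambda)/2$, we have $C\ge a/2$ and $|h+C|\le C$ on $[0,2]$. Markov's inequality [15] states that $\max|P'|\le K^2\max|P|$ on an interval of length two when $\deg P\le K$. Hence
$$\tfrac12\le|h(e\eta)|\le e\eta K^2C.$$
Proposition 1 gives $C_K^\star\le\Gamma_K^\star$.

**Construction.** We seek a polynomial $f$ whose function $w$ is nearly constant. To obtain one, we cancel the pole of a resolvent with a Jackson kernel [15]. Let $n=\lfloor K/2\rfloor\ge20$ and $\gamma=n^2/20\ge20$. With $T_n$ the Chebyshev polynomial and $z=n^2x$, define
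$$G(x)=1-T_n(1-x),\qquad\Theta=\frac{T_n(1+1/\gamma)-1}{20},\qquad S=\frac{G^2}{\Theta^2z^2},\qquad Q=\gamma xS.$$
Here $T_n(1+1/\gamma)=\cosh\big(2n\operatorname{arcsinh}(\sqrt{10}/n)\big)\ge\cosh6.2>241$, so $\Theta\ge12$.

The function $S$ is a polynomial of degree $2n-2$ with $S(-1/\gamma)=1$. Thus $1+\gamma x$ divides $1+Q$, and
$$f(x)=1-(1-x)^2\,\frac{1+Q(x)}{1+\gamma x}$$
is a polynomial of degree $2n\le K$. It satisfies $f(0)=0$, $f(1)=1$ and $f<1$ on $(0,1)$. Its function $w$ is
$$w=\gamma V-x,\qquad V=\frac{1-S}{1+Q}.$$

**Claim.** *On $(0,1)$ one has $0.99\le V\le1$ and $|\partial V|,|\partial^2V|\le0.14$.*

*Proof of the claim.* Write $x=1-\cos\vartheta$ with $\vartheta\in(0,\pi/2)$. Then $G=1-\cos n\vartheta$, $\partial=\tan(\vartheta/2)\frac d{d\vartheta}$, and
$$\partial G=n\tan(\vartheta/2)\sin n\vartheta,\qquad\partial^2G=n^2\tan^2(\vartheta/2)\cos n\vartheta+\frac{\partial G}{2-x}.$$
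Using $\tan^2(\vartheta/2)\le x$ and $|\sin nu|\le n|\sin u|$, we obtain
$$0\le G\le\min\{2,z\},\qquad|\partial G|\le\min\{\sqrt z,z\},\qquad|\partial^2G|\le2z.$$
For $j=0,1,2$, the quantity $|\partial^j(G^2)|$ is therefore at most $1,2,6$ times $\min\{z^2,2z\}$, respectively. Since $\partial z=z$ and $Q=G^2/(20\Theta^2z)$, the product rule gives the componentwise bounds
$$(S,|\partial S|,|\partial^2S|)\le\frac{(1,4,18)}{144},\qquad(Q,|\partial Q|,|\partial^2Q|)\le\frac{(2,6,22)}{2880}.$$
As $S,Q\ge0$, we get $0.99\le V\le1$. Differentiating $V(1+Q)=1-S$ gives
$$|\partial V|\le|\partial S|+|\partial Q|\le0.03,\qquad|\partial^2V|\le|\partial^2S|+2|\partial V||\partial Q|+|\partial^2Q|\le0.14.$$
This proves the claim.

Because $\gamma\ge20$, the claim yields $w\ge0.94\gamma$ and $|\partial w|,|\partial^2w|\le0.19\gamma\le\frac14\inf w$. By Proposition 2, $h(\lambda)=-bf(\lambda/2)$ has $\Gamma(h)=b/2$ for every $b>0$.

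**Feasibility.** Let $c=K^2/100$. Since $n\ge0.48K$, we have $2+w\ge0.99\gamma\ge c$. Now $f(x)=f_{2+w(x)}(x)$ and $f_c$ increases with $c$, so $f\ge f_c$. Set
$$c'=\max\Big\{c,\frac1{a\eta}\Big\},\qquad b=\frac{ac'}c=\max\Big\{a,\frac{100}{\eta K^2}\Big\}.$$
Since $f_c/c$ decreases with $c$, we get $bf\ge bf_c\ge af_{c'}$. So $h$ is admissible by Lemma 3, and $\Gamma(h)=b/2$ is the asserted upper bound. It equals $a/2$ when $K\ge10/\sqrt{a\eta}$. ∎
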